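# On the Singular Neumann Problem in Linear Elasticity with High Contrast Lamé Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a homogeneous body, the mixed formulation of the Neumann problem of linear elasticity has a block diagonal preconditioner that is robust in both Lamé constants. We extend this result to heterogeneous bodies. We first show that the best spectral bounds for a pressure preconditioner assembled from the level sets of the shear modulus, over all moduli with given level sets, are exactly the bounds for two-phase materials. If the sublevel sets consist of suitably separated, perforated John domains, this gives a preconditioner whose condition number is independent of the contrast, the number of phases and inclusions, the second Lamé coefficient and the shape of the body. The bound also holds for standard elements on shape regular meshes that resolve the coefficients. If the superlevel sets satisfy a similar condition, the discrete displacement block can be replaced by scalar diffusion solves. For Lagrange displacements of sufficient degree with discontinuous pressures, a randomized algorithm then solves the whole system in a number of arithmetic operations that is nearly linear in the number of unknowns and logarithmic in the contrast.

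**Key words.** linear elasticity; rigid motions; high contrast; preconditioning; inf-sup condition

## 1. Introduction

We study preconditioners for an elastic body that is loaded but nowhere supported. The body occupies a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d=2,3$. Under a volume force $f$ and a surface force $f_s$, its displacement satisfies

$$
\begin{aligned}
-\nabla\cdot\sigma(u)&=f&&\text{in }\Omega,\\
\sigma(u)&=2\mu\,\epsilon(u)+\lambda(\nabla\cdot u)I&&\text{in }\Omega,\\
\sigma(u)n&=f_s&&\text{on }\partial\Omega,
\end{aligned}\tag{1.1}
$$

where $\epsilon(u)$ is the symmetric part of $\nabla u$. A solution exists when the net force and torque vanish, and it is determined up to a rigid motion.

Kuchta, Mardal and Mortensen [11] analyzed (1.1) for constant $\mu$ and $\lambda$ by operator preconditioning [14]. Their strongest result is a block diagonal preconditioner for the displacement–pressure formulation that is robust in both constants and in the mesh size. Their inf-sup proof assumes a smooth boundary, and the bounds depend on $\Omega$. Later work with constant coefficients includes [2] and, on the role of the geometry under Dirichlet conditions, [21].

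In composites and graded materials, $\mu$ and $\lambda$ vary over many orders of magnitude. The usual pressure preconditioner is then the mass matrix weighted by $1/\mu$. For the Stokes problem on two fixed subdomains, Olshanskii and Reusken [16] proved bounds uniform in the jump. Smooth coefficients are treated in [9], with bounds that depend on the variation of $\mu$. The weighted theory of [6] gives bounds in terms of the Muckenhoupt constant, which grows with the jump across an interface. Weighted BFBT [17] and augmented Lagrangian methods [18] perform well in experiments with many inclusions, but the bound in [17] contains $\|\nabla\mu\|_\infty$ and weighted Poincaré and Korn constants. Domain decomposition methods such as [7] allow jumps between subdomains, at the price of a coarse problem and a dependence on the number of elements per subdomain. Two further ideas are relevant here: passing to the limit of infinite contrast in scalar problems [3], and deflating the rigid motions of stiff inclusions [10].

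We seek bounds in which neither the values of $\mu$ and $\lambda$ nor the number of materials appears. For a threshold $t$, call $\{2\mu\le t\}$ the *soft set* and its complement the *stiff set*. We prove three results.

1. For pressure preconditioners assembled from the soft sets, the case of many phases reduces to that of two phases with no loss in the constants (Theorem 3.1). This needs no geometric assumption. It gives a necessary and sufficient condition for the weighted mass matrix to be robust over all moduli with given level sets.
2. Under a scale invariant condition (S) on the soft sets, an explicit correction of the mass matrix gives a block diagonal preconditioner with a bounded condition number (Theorem 6.2). The bound depends on $\mu$ and $\Omega$ only through the constant in (S), and not on $\lambda$. A constant $\mu$ satisfies (S) on every domain with an absolute constant. In that case the condition number of the continuous problem is below $3.73$.
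3. If the stiff sets, including $\Omega$ itself, satisfy a companion condition (G), the discrete displacement block reduces to scalar diffusion problems (Theorem 5.1). Under (S) and (G), the $P_r$–$P_k^{\rm disc}$ system with $r\ge k+d$, $N$ elements and contrast $\kappa=\max\mu/\min\mu$ is solved to relative accuracy $\eta$ by a randomized algorithm in $O(N\log^3N\,\log(2\kappa)\log(1/\eta))$ operations (Corollary 6.3).

The discrete results assume shape regular meshes and elementwise constant coefficients. Conditions (S) and (G) allow any number of separated inclusions, of any sizes and nested to any depth. They are sufficient conditions, and they do not cover touching inclusions or thin enclosed layers uniformly.

In §2 we fix notation, state the conditions and give examples. The reduction to two phases is proved in §3. Sections 4 and 5 treat the pressure and displacement blocks, and §6 combines them. Conclusions follow in §7.

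## 2. Preliminaries

Put $m=2\mu$. We assume that $m>0$ and $\lambda\in(0,\infty]$, and that $m$, $1/m$ and $1/\lambda$ are bounded and measurable. The $L^2(\Omega)$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. The $L^2$ norm on a set $E$ is $\|\cdot\|_E$, and $\|\tau\|_m^2=(m\tau,\tau)$. We write $\omega(v)=\nabla v-\epsilon(v)$.

Let $V=[H^1(\Omega)]^d$ and $Q=L^2(\Omega)$. Let $Z$ be the space of rigid motions, with an $L^2$ orthonormal basis $\{z_i\}$, and let $P$ be the $L^2$ projection of $V$ onto $Z^\perp$. With the pressure $p=\lambda\nabla\cdot u$ and a multiplier $\nu\in Z$, the formulation of [11] is

$$
\mathcal A\begin{pmatrix}u\\p\\\nu\end{pmatrix}
=\begin{pmatrix}A&B&D\\B'&-C&0\\D'&0&0\end{pmatrix}
\begin{pmatrix}u\\p\\\nu\end{pmatrix}
=\begin{pmatrix}l\\0\\0\end{pmatrix}.\tag{2.1}
$$

Here $l\in V'$ is the load, and

$$
\langle Au,v\rangle=(m\epsilon(u),\epsilon(v)),\quad
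\langle Bp,v\rangle=(p,\nabla\cdot v),\quad
\langle Cp,q\rangle=(\lambda^{-1}p,q),\quad
\langle D\nu,v\rangle=(\nu,v).
$$

We also use $\langle Yu,v\rangle=(u-Pu,v-Pv)$ and the Schur complement

$$
\langle Sp,p\rangle=\sup_{v\in Z^\perp}\frac{(p,\nabla\cdot v)^2}{\|\epsilon(v)\|_m^2}.
$$

The discrete Schur complement $S_h$ is obtained by restricting $v$ to $V_h$ and $p$ to $Q_h$.

Fix $\theta\in(0,1)$. We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on $d$, $\theta$ and, in discrete statements, the shape regularity and the polynomial degrees. We write $a\simeq b$ if $a\lesssim b\lesssim a$.

### 2.1. Finite element spaces

In discrete statements, $\Omega$ is a Lipschitz polyhedron with a conforming, shape regular simplicial mesh of $N$ elements, and $\mu$ and $\lambda$ are constant on each element. Quasi-uniformity is not assumed. Let $b_e$, $b_\Gamma$ and $b_T$ be the products of the hat functions of the vertices of an edge $e$, a $(d-1)$-dimensional face $\Gamma$ and an element $T$. We consider two kinds of pairs.

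- **(DP)** $Q_h$ is the discontinuous $P_k$ space, $k\ge0$. The finite element space $V_h\subset V$ contains the continuous $[P_1]^d$ space, the functions $b_\Gamma n_\Gamma$, and the functions $b_T\nabla q$ with $q\in P_k(T)$. Examples are the Bernardi–Raugel pair and $P_r$–$P_k^{\rm disc}$ with $r\ge k+d$.
- **(TH)** $(V_h,Q_h)$ is the $P_2$–$P_1$ Taylor–Hood pair used in [11]. Here we require the values of $\mu$ on touching elements to differ by a factor of at most $1/\theta$. If $d=3$, we also require each boundary face to have an edge at which the two outer unit normals satisfy $|n+n'|\ge\theta$.

### 2.2. Geometry of the level sets

A bounded domain $G$ is *$\theta$-John* if there is $x_0\in G$ such that each $x\in G$ is joined to $x_0$ by a curve $\gamma$ in $G$, parametrized by arc length from $x$, with $\operatorname{dist}(\gamma(s),\partial G)\ge\theta s$. We use the following theorem [1], [6, Thm. 5.2]. If $G$ is $\theta$-John and $g\in L^2(G)$ has mean zero, there is $v$ with

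$$
v\in[H^1_0(G)]^d,\qquad \nabla\cdot v=g,\qquad\|\nabla v\|_G\le c(d,\theta)\|g\|_G.\tag{2.2}
$$

**Definition 2.1.** A *pocket* is a set $U=G\setminus(K_1\cup\dots\cup K_n)$, $n\ge0$, with the following properties. The domain $G$ is $\theta$-John and contains disjoint open balls $O_i$ with centers $x_i$ and radii $r_i$. Each $K_i$ is a compact subset of $\{|x-x_i|\le(1-\theta)r_i\}$, and $O_i\setminus K_i$ is $\theta$-John. The *wall* of $U$ is

$$
W_U=\{x\notin G:\operatorname{dist}(x,G)<\theta\operatorname{diam}G\}\ \cup\ \bigcup_i\{x\in K_i:\operatorname{dist}(x,\partial K_i)<\theta r_i\}.
$$

A pocket is open and connected, and $U\cup W_U$ is an open neighborhood of $\overline U$. The domain $G$ contains a ball of radius $\frac\theta2\operatorname{diam}G$, and $|U|\ge\theta|G|$. Hence $|W_U|\lesssim|U|$.

Write $F_t=\{m\le t\}$ and $E_t=\Omega\setminus F_t$. The two conditions on $\mu$ are as follows. In both, equalities of sets hold up to null sets.

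- **(S)** For each $t>0$, $F_t$ is a finite disjoint union of sets $U\cap\Omega$, where each $U$ is a pocket of one of two types. A *vented* pocket satisfies $|U\setminus\Omega|\ge\theta|U|$. A *cavity* satisfies $U\cup W_U\subset\Omega$ and $|W_U\cap F_t|=0$. No point lies in the walls of more than $1/\theta$ cavities of $F_t$.
- **(G)** For each $t>0$, $E_t$ is a finite disjoint union of pockets $U$, called *grains*, with $|W_U\cap E_t|=0$. No point lies in the walls of more than $1/\theta$ grains of $E_t$.

A cavity is thus soft material enclosed by stiff material. Let $\mathcal C_t$ be the set of cavities of $F_t$. Our replacement for the pressure mass matrix is

$$
\langle Xp,p\rangle=\int_\Omega\frac{p^2}{m}\,dx-\int_0^\infty\sum_{U\in\mathcal C_t}\frac1{|U|}\Big(\int_Up\,dx\Big)^2\frac{dt}{t^2}.\tag{2.3}
$$

Two examples show what the conditions contain. A third shows why the correction in (2.3) is needed.

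**Example 2.1.** Let $\Omega$ be arbitrary, and let each $E_t$ be the intersection of $\Omega$ with a convex set. This includes constant $\mu$ and layered materials with a unimodal profile. Then (S) holds with $\theta=1/11$ and without cavities.

To see this, let $\Omega\subset\{|x|<R\}$. Take the single vented pocket $G=\{|x|<3R\}\setminus K$, where $K\subset\{|x|\le R\}$ is compact and convex and $K\cap\Omega=E_t$ up to a null set. The case $K=\emptyset$ is clear. Otherwise, from $x\in G$ move to the sphere $|x|=2R$: directly away from the nearest point of $K$ if $|x|<2R$, and radially if $|x|\ge2R$. After length $s$ the distance to $\partial G$ is at least $s/4$. Continue along the sphere to a fixed point, at distance at least $R$ from $\partial G$. The total length is at most $(4+2\pi)R<11R$.

**Example 2.2.** Let $\Omega$ contain finitely many disjoint balls $\{|x-y_i|<R_i\}$, and let $\mu$ be constant outside the concentric balls of radii $R_i/2$. In the $i$th ball, allow either of two profiles:

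- $\mu$ is a monotone function of $|x-y_i|$;
- $\mu$ takes arbitrary constant values on the shells $2^{-j-1}R_i<|x-y_i|\le2^{-j}R_i$, $1\le j\le n_i$, and on the remaining core.

Each component of $F_t$ or $E_t$ is a ball, a shell whose radii have ratio at least 2, or $\Omega$ with balls removed. Regard each removed ball as a set $K_i$, and take for $O_i$ the ball of twice its radius. For the last type of component, take for $G$ a large ball if the component is soft, and take $G=\Omega$ if it is stiff. Then (S) holds with an absolute $\theta$, and (G) holds with $\theta$ depending only on the John constant of $\Omega$. Since $\sqrt d<2$, the same construction works for cubic inclusions and shells.

**Example 2.3.** Let $\Omega\supset\{|x|<2\}$, $0<\delta<1$ and $m=\min(\max(|x|,\delta),1)^d$. This is a single graded inclusion as in Example 2.2. For $\psi\in C_c^\infty(\log\delta,0)$, set

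$$
p=\psi(\log|x|),\qquad\varphi=\tfrac12p|x|^2,\qquad\tau=(\Delta\varphi\,I-\nabla^2\varphi)/(d-1).
$$

The field $\tau$ is symmetric, divergence free and compactly supported. Hence $(p,\nabla\cdot v)=(pI-\tau,\epsilon(v))$ for all $v\in V$. Since $|pI-\tau|\lesssim|\psi'|+|\psi''|$,

$$
\langle Sp,p\rangle\lesssim\int(\psi'^2+\psi''^2)\,ds,\qquad\text{whereas}\qquad(m^{-1}p,p)\simeq\int\psi^2\,ds.
$$

For $n\le|\log\delta|$, take $n$ disjoint translates of one bump, dilated to length $|\log\delta|/n$. On their span, the ratio of the two forms is $\lesssim n^2/\log^2\delta$. Thus the weighted mass matrix loses its lower bound as $\delta\to0$, and no correction of bounded rank restores it.

## 3. Reduction to two phases

Let $H\subset[L^2(\Omega)]^{d\times d}$ and $Q_0\subset L^2(\Omega)$ be closed subspaces. For $\tau\in H$, let $b\tau$ be the orthogonal projection of $\operatorname{tr}\tau$ onto $Q_0$. We shall take for $H$ the spaces $\epsilon(V)$, $\epsilon(V_h)$ and $\nabla V$, which are closed by the Korn and Poincaré inequalities.

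Let $\mathfrak F$ be a family of measurable subsets of $\Omega$, totally ordered by inclusion and containing $\emptyset$ and $\Omega$. Sets that differ by a null set are identified. Call $m$ *subordinate* to $\mathfrak F$ if all its soft sets $F_t$ belong to $\mathfrak F$. Let $P_F$, $F\in\mathfrak F$, be orthogonal projections in $Q_0$ that increase with $F$, with $P_\emptyset=0$ and $P_\Omega=I$. Define

$$
(S_mp,p)=\sup_{\tau\in H}\frac{(p,b\tau)^2}{\|\tau\|_m^2},\qquad
X_m=\int_0^\infty P_{F_t}\frac{dt}{t^2},\qquad
H_F=\{\tau\in H:\tau=0\text{ on }\Omega\setminus F\}.
$$

For $H=\epsilon(V)$, the space $H_F$ consists of the strains of a body that is rigid outside $F$.

**Theorem 3.1.** Let $\beta,\gamma>0$.

(i) The bound $\beta^2X_m\le S_m$ holds for all $m$ subordinate to $\mathfrak F$ if and only if

$$
\sup_{\tau\in H_F,\ \|\tau\|\le1}(p,b\tau)\ge\beta\|P_Fp\|\qquad\forall F\in\mathfrak F,\ p\in Q_0.\tag{3.1}
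$$

(ii) The bound $S_m\le\gamma^2X_m$ holds for all $m$ subordinate to $\mathfrak F$ if and only if

$$
\|(I-P_F)b\tau\|\le\gamma\|\tau\|_{\Omega\setminus F}\qquad\forall F\in\mathfrak F,\ \tau\in H.\tag{3.2}
$$

*Proof.* Let $\Pi_t$ be increasing orthogonal projections that vanish for small $t>0$ and equal $I$ for large $t$. Then

$$
\Big(\int_0^\infty(I-\Pi_t)\,dt\Big)^{-1}=\int_0^\infty\Pi_t\,\frac{dt}{t^2}.\tag{3.3}
$$

Indeed, making the family right continuous changes neither integral, and the two integrals are then the spectral integrals $\int s\,d\Pi_s$ and $\int s^{-1}d\Pi_s$.

Define $\Lambda_m:H\to H$ by $(\Lambda_m\tau,\tau')=(m\tau,\tau')$, so that $S_m=b\Lambda_m^{-1}b^*$. Let $\Pi_F$ be the orthogonal projection of $H$ onto $H_F$. The left side of (3.1) equals $\|\Pi_Fb^*p\|$.

The fields $\tau$ and $(I-\Pi_{F_t})\tau$ agree on $E_t$. By Fubini's theorem,

$$
(\Lambda_m\tau,\tau)=\int_0^\infty\|\tau\|_{E_t}^2\,dt\le\int_0^\infty\|(I-\Pi_{F_t})\tau\|^2\,dt.
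$$

Inversion reverses the order of positive definite operators, so (3.3) gives

$$
(S_mp,p)\ge\int_0^\infty\|\Pi_{F_t}b^*p\|^2\,\frac{dt}{t^2}.
$$

Thus (3.1) implies the lower bound.

The upper bound is equivalent to $\|X_m^{-1/2}b\Lambda_m^{-1/2}\|\le\gamma$. By (3.3), this says that

$$
\int_0^\infty\|(I-P_{F_t})b\tau\|^2\,dt\le\gamma^2\int_0^\infty\|\tau\|_{E_t}^2\,dt\qquad\forall\tau\in H,\tag{3.4}
$$

which follows from (3.2).

For the converses, let $m=1$ on $F$ and $m=1+s$ elsewhere, and let $s\to\infty$. We have $X_m\ge P_F$ and $\Lambda_m=I+sJ$, where $J\ge0$ has kernel $H_F$. By the spectral theorem $\Lambda_m^{-1}\to\Pi_F$ strongly, so the lower bound implies (3.1). For this $m$, (3.4) reads

$$
\|b\tau\|^2+s\|(I-P_F)b\tau\|^2\le\gamma^2\big(\|\tau\|^2+s\|\tau\|_{\Omega\setminus F}^2\big).
$$

Dividing by $s$ and passing to the limit gives (3.2). ∎

**Corollary 3.2.** We always have $\langle Sp,p\rangle\le d\,(m^{-1}p,p)$. The bound $\langle Sp,p\rangle\ge\beta^2(m^{-1}p,p)$ holds for all $p\in Q$ and all $m$ subordinate to $\mathfrak F$ if and only if

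$$
\sup\{(p,\nabla\cdot v):\ v\in V,\ \|\epsilon(v)\|\le1,\ \epsilon(v)=0\text{ on }\Omega\setminus F\}\ge\beta\|p\|_F
$$

for all $F\in\mathfrak F$ and $p\in Q$. For constant $m$ it holds with $\beta=1$ on every $\Omega$.

*Proof.* Let $P_F$ be multiplication by $1_F$. Then $X_m$ is multiplication by $1/m$, and (3.2) holds with $\gamma=\sqrt d$. For constant $m$ only $F=\Omega$ matters. Let $v$ be the gradient of the Newton potential of the zero extension of $p$, with the sign chosen so that $\nabla\cdot v=p$. Plancherel's theorem gives $\|\epsilon(v)\|\le\|\nabla v\|_{\mathbb R^d}=\|p\|$. ∎

For smooth homogeneous bodies, the interval $[1,d]$ is classical in the theory of the Cosserat spectrum; see [15].

## 4. Robust preconditioning of the pressure

We first construct test functions on a single pocket. They are used again in §5.

**Lemma 4.1.** Let $U$ be a pocket.

(i) Let $g\in L^2(U)$ have mean zero, and extend it by zero. There is $v\in[H^1(\mathbb R^d)]^d$ with $\nabla\cdot v=g$ and $\|\nabla v\|_{\mathbb R^d}\lesssim\|g\|_U$ that vanishes a.e. outside $G$ and is a.e. constant on each $K_i$. In particular, $\nabla v=0$ a.e. outside $U$.

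(ii) There is $\varphi_U\in C_c^\infty(\mathbb R^d)$ such that $\nabla^2\varphi_U=I$ on $U$, $|\nabla^2\varphi_U|\lesssim1$, and $\nabla^2\varphi_U$ is supported in $U\cup W_U$.

(iii) If $v\in[H^1(\mathbb R^d)]^d$ and $\bar\omega_U$ is the mean of $\omega(v)$ over $U$, then $\|\nabla v-\bar\omega_U\|_U\lesssim\|\epsilon(v)\|_U$.

*Proof.* (i) Let $v_0$ solve (2.2) on $G$, and let $c_i$ be its mean over $O_i$. Choose $\zeta_i\in C_c^\infty(O_i)$ equal to one near $K_i$, with $0\le\zeta_i\le1$ and $|\nabla\zeta_i|\lesssim1/r_i$. Put $w_i=\zeta_i(v_0-c_i)$. Poincaré's inequality gives $\|\nabla w_i\|_{O_i}\lesssim\|\nabla v_0\|_{O_i}$.

On $K_i$ we have $\nabla\cdot w_i=g=0$, so $\nabla\cdot w_i$ has mean zero on $O_i\setminus K_i$. By (2.2) there is $w_i'\in[H_0^1(O_i\setminus K_i)]^d$ with the same divergence and $\|\nabla w_i'\|_{O_i}\lesssim\|\nabla v_0\|_{O_i}$. Since the balls are disjoint, $v=v_0-\sum_i(w_i-w_i')$ has the stated properties.

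(ii) Let $\chi_0$ equal one on $G$ and be supported in the open $\theta\operatorname{diam}G$ neighborhood of $G$. For $i\ge1$, let $\chi_i$ be supported in the interior of $K_i$ and equal one near $K_i\setminus W_U$. Mollification gives such smooth functions with $|\nabla^j\chi_0|\lesssim(\operatorname{diam}G)^{-j}$ and $|\nabla^j\chi_i|\lesssim r_i^{-j}$ for $j\le2$. With any $x_0\in G$, take

$$
\varphi_U=\tfrac12\chi_0|x-x_0|^2-\tfrac12\sum_{i\ge1}\chi_i|x-x_i|^2.
$$

(iii) For compactly supported $w\in[H^1(\mathbb R^d)]^d$, two integrations by parts and density give

$$
\int\omega_{ij}(v)\,\nabla\cdot w=\sum_k\int\big(\epsilon_{ik}(v)\,\partial_jw_k-\epsilon_{jk}(v)\,\partial_iw_k\big),
$$

where $\omega_{ij}(v)=\frac12(\partial_jv_i-\partial_iv_j)$. Choose $w$ by (i), with $g$ the $(i,j)$ entry of $\omega(v)-\bar\omega_U$ on $U$. Both integrands vanish outside $U$, so $\|g\|_U^2\lesssim\|\epsilon(v)\|_U\|g\|_U$. ∎

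### 4.1. The continuous problem

Assume (S), and define orthogonal projections in $Q$ by

$$
P_tp=1_{F_t}p-\sum_{U\in\mathcal C_t}\Big(\frac1{|U|}\int_Up\Big)1_U.
$$

**Lemma 4.2.** (i) For each $g$ in the range of $P_t$ there is $v\in V$ with $\nabla\cdot v=g$, $\nabla v=0$ on $E_t$ and $\|\nabla v\|\lesssim\|g\|$.

(ii) For all $v\in V$, $\|(I-P_t)\nabla\cdot v\|\lesssim\|\epsilon(v)\|_{E_t}$.

(iii) The projection $P_t$ depends only on $F_t$ and increases with $t$.

*Proof.* (i) On each cavity $g$ has mean zero. On a vented pocket $U$, extend $g|_{U\cap\Omega}$ to $U$ by the constant that makes the mean zero. This increases the squared norm by a factor of at most $1+1/\theta$. Let $v_U$ be given by Lemma 4.1(i), and put $v=\sum_Uv_U$. In $\Omega$, the gradients $\nabla v_U$ vanish outside the disjoint sets $U\cap\Omega$. This proves (i).

(ii) For a cavity $U$, put $\tau=(\Delta\varphi_U\,I-\nabla^2\varphi_U)/(d-1)$. This field is symmetric, divergence free and compactly supported in $\Omega$, so $(\tau,\epsilon(v))=0$. Since $\tau=I$ on $U$,

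$$
\Big|\int_U\nabla\cdot v\Big|=\Big|\int_{W_U}\tau:\epsilon(v)\Big|\lesssim|U|^{1/2}\|\epsilon(v)\|_{W_U}.
$$

The walls lie in $E_t$ and have bounded overlap. The claim now follows from

$$
\|(I-P_t)\nabla\cdot v\|^2=\|\nabla\cdot v\|_{E_t}^2+\sum_{U\in\mathcal C_t}\frac1{|U|}\Big(\int_U\nabla\cdot v\Big)^2.
$$

(iii) By (i) and (ii), the range of $P_t$ is $\{\nabla\cdot v:v\in V,\ \epsilon(v)=0\text{ on }E_t\}$. ∎

**Theorem 4.3.** If (S) holds, then $S\simeq X$. Moreover,

$$
\langle Xp,p\rangle^{1/2}\lesssim\sup_{v\in V,\ \nabla v\ne0}\frac{(p,\nabla\cdot v)}{\|\nabla v\|_m}\qquad\forall p\in Q.\tag{4.1}
$$

*Proof.* Formula (2.3) says that $\langle Xp,p\rangle=\int_0^\infty\|P_tp\|^2t^{-2}dt$. Apply Theorem 3.1 with $\mathfrak F=\{F_t\}$ and $Q_0=Q$. Lemma 4.2(i) with $g=P_tp$ gives (3.1), both for $H=\epsilon(V)$ and for $H=\nabla V$. Lemma 4.2(ii) gives (3.2) for $H=\epsilon(V)$. ∎

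### 4.2. The discrete problem

On a mesh, the cavities and grains can be found without knowing the sets $G$ and $K_i$.

**Lemma 4.4.** Up to null sets, the cavities in (S) are the face-connected components of the elements of $F_t$ that do not touch $\partial\Omega$. The grains in (G) are the face-connected components of the elements of $E_t$.

*Proof.* The face-connected components of a set of closed elements correspond to the components of the interior of their union. A cavity or grain $U$ is open and connected, so it lies in one such component $U'$. The open set $U'\cap(U\cup W_U)\setminus\overline U$ has measure zero and is therefore empty. Hence $U'\cap\overline U$ is open and closed in $U'$. It follows that $U'\subset\overline U\subset U\cup W_U$, so $U'=U$ up to a null set. For a cavity we also have $\overline{U'}\subset\Omega$.

Conversely, let $U'$ be a soft component with $\overline{U'}\subset\Omega$, and let $U$ be a pocket that meets it. Then $U\cap U'$ is open and closed in $U$, so $U\subset U'\subset\Omega$. Thus $U$ is not vented, and is a cavity. ∎

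We use an interpolant that takes its values from the stiffest element, as in [4, 8]. For each vertex $a$, choose an element $T_a\ni a$ on which $m$ is largest. Let $I_hv$ be the continuous piecewise linear function whose value at $a$ is that of the $L^2(T_a)$ projection of $v$ onto affine functions. Since $\Omega$ is Lipschitz, the elements around a vertex are connected through faces. The standard local estimate

$$
h_T^{-1}\|v-I_hv\|_T+h_T^{-1/2}\|v-I_hv\|_{\partial T}+\|\nabla I_hv\|_T\lesssim\|\nabla v\|_{\widetilde T}\tag{4.2}
$$

therefore holds with a constant that depends only on the shape regularity. Here $\widetilde T$ is the union of the elements touching $T$. The choice of $T_a$ gives, for every $t$, the following property:

$$
\begin{gathered}
\text{if $v$ is affine on each element of $E_t$ and continuous on their closed union,}\\
\text{then $I_hv=v$ on $E_t$.}
\end{gathered}\tag{4.3}
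$$

**Theorem 4.5.** If (S) holds, then $S_h\simeq X$ on $Q_h$ for the pairs (DP) and (TH).

*Proof.* The upper bound follows from $S_h\le S$ and Theorem 4.3. We prove the lower bound.

*The pairs (DP).* Define

$$
\Pi_hv=I_hv+\sum_\Gamma\alpha_\Gamma b_\Gamma n_\Gamma+\sum_Tb_T\nabla q_T.
$$

First choose the numbers $\alpha_\Gamma$ so that $\int_\Gamma(v-\Pi_hv)\cdot n_\Gamma=0$ on every face. Then $\nabla\cdot(v-\Pi_hv)$ has mean zero on each element, for any $q_T$. Next choose $q_T\in P_k(T)/\mathbb R$ so that

$$
\int_Tq\,\nabla\cdot(v-\Pi_hv)=0\qquad\forall q\in P_k(T).
$$

This is possible because $-\int_Tq\,\nabla\cdot(b_T\nabla q_T)=\int_Tb_T\nabla q_T\cdot\nabla q$ is an inner product on $P_k(T)/\mathbb R$. Scaling and (4.2) give $\|\nabla\Pi_hv\|\lesssim\|\nabla v\|$. If $I_hv=v$ on an element, all corrections vanish on that element.

By Lemma 4.4, $P_t$ maps $Q_h$ into itself. Given $p\in Q_h$, let $v=\sum_Uv_U$ be the function of Lemma 4.2(i) for $g=P_tp$. A closed element of $E_t$ meets no pocket $U$ of $F_t$. The complement of $U$ is the disjoint union of the closed sets $\mathbb R^d\setminus G,K_1,\dots,K_n$. Hence each $v_U$ is a.e. constant on each connected component of the union of the closed elements of $E_t$.

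By (4.3), $\nabla\Pi_hv=0$ on $E_t$. In addition,

$$
(p,\nabla\cdot\Pi_hv)=\|P_tp\|^2,\qquad\|\nabla\Pi_hv\|\lesssim\|P_tp\|.
$$

This is (3.1) for $H=\epsilon(V_h)$ and $Q_0=Q_h$, so Theorem 3.1 applies.

*The pair (TH).* We use Verfürth's argument [20] with tangential edge bubbles, cf. [13], and add a step for the free boundary. Let $p\in Q_h$ and $s=\langle S_hp,p\rangle^{1/2}$. Write $m_e$ and $m_\Gamma$ for the value of $m$ on any element containing $e$ or $\Gamma$. Put $J_1^2=\sum_Tm_T^{-1}h_T^2\|\nabla p\|_T^2$.

Let $t_e$ be the vector joining the endpoints of $e$, and set $w=\sum_em_e^{-1}(t_e\cdot\nabla p)\,b_et_e\in V_h$. Then $w\cdot n=0$ on $\partial\Omega$, and

$$
-(p,\nabla\cdot w)=(\nabla p,w)\simeq J_1^2,\qquad\|\nabla w\|_m\lesssim J_1.
$$

Hence $J_1\lesssim s$.

For each boundary face $\Gamma$, choose an edge $e$ as in (TH), with $e=\Gamma$ if $d=2$, and choose an endpoint $a_\Gamma$ of $e$. The vector $\int_{\partial\Omega}b_en$ has length $\gtrsim h_\Gamma^{d-1}$. For $d=3$ this follows from $|\alpha n+\alpha'n'|^2\ge\alpha\alpha'|n+n'|^2$ for $\alpha,\alpha'>0$. Let $\hat n_\Gamma$ be the direction of this vector, and set

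$$
J_2^2=\sum_{\Gamma\subset\partial\Omega}m_\Gamma^{-1}h_\Gamma^d\,p(a_\Gamma)^2,\qquad
w=\sum_{\Gamma\subset\partial\Omega}m_\Gamma^{-1}h_\Gamma\,p(a_\Gamma)\,b_e\hat n_\Gamma.
$$

Then $\|\nabla w\|_m\lesssim J_2$. Writing $p=p(a_\Gamma)+(p-p(a_\Gamma))$ on the support of $b_e$ gives $(p,\nabla\cdot w)\ge c_1J_2^2-c_2J_1J_2$. Hence $J_2\lesssim s+J_1\lesssim s$.

Finally, (4.2) gives, for any $v\in V$,

$$
\begin{aligned}
(p,\nabla\cdot v)&=(p,\nabla\cdot I_hv)-(\nabla p,v-I_hv)+\int_{\partial\Omega}p\,(v-I_hv)\cdot n\\
&\lesssim(s+J_1+J_2)\|\nabla v\|_m\lesssim s\|\nabla v\|_m.
\end{aligned}
$$

Now (4.1) completes the proof. ∎

The matrix of $X$ may be dense, but it is cheap to invert.

**Lemma 4.6.** Assume (S) and (DP). After a setup of $O(N\log N)$ operations, $(X+C)^{-1}$ can be applied on $Q_h$ in $O(N)$ operations.

*Proof.* By Lemma 4.4, two cavities at any levels are nested or disjoint. Assigning to each cavity one of its elements with largest $m$ is injective, so there are at most $N$ distinct cavities. They form a forest, which is computed by sorting the elements by $m$ and merging components. Attach each element as a leaf to the smallest cavity containing it, if there is one.

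Piecewise constants are $(X+C)$-orthogonal to the functions with zero element means. On the latter, $X+C$ is block diagonal. On piecewise constants, the equations are

$$
d_Tp_T-|T|\sum_{U\supset T}c_Uy_U=f_T,
$$

where

$$
y_U=\int_Up,\qquad d_T=|T|(m_T^{-1}+\lambda_T^{-1}),\qquad c_U=\frac1{|U|}\int_{\{t:\,U\in\mathcal C_t\}}\frac{dt}{t^2}.
$$

For a node of the forest, let $y$ be the integral of $p$ over it, and let $z$ be the sum of $c_Uy_U$ over its strict ancestors. We claim that $y=\alpha+\rho z$, with coefficients computable from the leaves upward. For a leaf, $\alpha=|T|f_T/d_T$ and $\rho=|T|^2/d_T$. The children of a cavity $U$ all have $z=z_U+c_Uy_U$. If $\bar\alpha$ and $\bar\rho$ are the sums of their coefficients, then

$$
y_U=\frac{\bar\alpha+\bar\rho z_U}{1-c_U\bar\rho}.
$$

To see that the denominator is positive, restrict the matrix to the elements of $U$ and omit the terms of the strict ancestors of $U$. The result dominates a principal submatrix of $X+C$, so it is positive definite. It remains so if the term of $U$ is also omitted. By the matrix determinant lemma, $1-c_U\bar\rho$ is the ratio of the determinants of these two matrices.

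An upward sweep computes all coefficients. A downward sweep, starting from $z=0$ at the roots, computes $p$. ∎

## 5. Robust preconditioning of the displacement

In this section we consider the discrete problem under (G). Define $L:V_h\to V_h'$ by $\langle Lu,v\rangle=(m\nabla u,\nabla v)$. For Lagrange elements, $L$ consists of $d$ copies of a scalar Neumann problem. It is not uniformly equivalent to $A$, because it penalizes the rotation of a stiff grain. We correct this with one term per grain and dyadic level.

Let $j_0=\lceil\log_2\min m\rceil$. For $j\ge j_0$, put $E^j=\{m>2^{j-1}\}$ and let $\mathcal G_j$ be its set of grains. Then $\mathcal G_{j_0}=\{\Omega\}$. Define the symmetric operator $R$ by

$$
\langle Ru,u\rangle=\sum_{j>j_0}\ \sum_{U\in\mathcal G_j}\frac1{2^j|U|}\Big|\int_Um\,\omega(u)\,dx\Big|^2.
$$

Let $L^+$ be the solution operator of $L$ on functionals that vanish on constants, normalized by zero mean. Set

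$$
\mathcal Kl=PL^+(L+R)L^+P'l+\sum_i\langle l,z_i\rangle z_i.\tag{5.1}
$$

The use of $P'$ on the right-hand side and $P$ on the solution follows [11].

**Theorem 5.1.** If (G) holds and $V_h$ contains the continuous $[P_1]^d$ space, then $\mathcal K\simeq(A+Y)^{-1}$ on $V_h'$.

*Proof.* Both quadratic forms are the sum of $\sum_i\langle l,z_i\rangle^2$ and their value at $P'l$. We may therefore assume that $l$ vanishes on $Z$. With $u=L^+l$, we must prove

$$
\|l\|_*^2:=\sup_{v\in V_h\cap Z^\perp}\frac{\langle l,v\rangle^2}{\|\epsilon(v)\|_m^2}\simeq\langle(L+R)u,u\rangle.\tag{5.2}
$$

For a family $\delta=(\delta_{j,U})$ of skew matrices, indexed by $j>j_0$ and $U\in\mathcal G_j$, put

$$
\rho_j=\sum_{U\in\mathcal G_j}\delta_{j,U}1_U,\qquad\rho=\sum_{j>j_0}\rho_j,\qquad|\delta|^2=\sum_{j>j_0}2^j\|\rho_j\|^2.
$$

Then

$$
\langle Ru,u\rangle^{1/2}=\sup_{|\delta|\le1}(m\nabla u,\rho).\tag{5.3}
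$$

*Upper bound for $\|l\|_*$.* Given $v\in V_h$, subtract a rigid motion so that $\omega(v)$ has mean zero on $\Omega$. This changes neither $\langle l,v\rangle$ nor $\epsilon(v)$. By Lemma 4.4, each $U\in\mathcal G_j$ with $j>j_0$ lies in a unique $U'\in\mathcal G_{j-1}$. Choose $\delta_{j,U}=\bar\omega_U-\bar\omega_{U'}$, where the bars denote means of $\omega(v)$.

On $U\setminus E^{j+1}$, with $U\in\mathcal G_j$ and $j\ge j_0$, the sum defining $\rho$ telescopes to $\bar\omega_U$, and $m\le2^j$. Also, $|U|\,|\delta_{j,U}|^2\le\|\nabla v-\bar\omega_{U'}\|_U^2$ for $j>j_0$. Lemma 4.1(iii), applied to any $H^1$ extension of $v$, now gives

$$
\|\nabla v-\rho\|_m^2+|\delta|^2\le3\sum_{j\ge j_0}2^j\sum_{U\in\mathcal G_j}\|\nabla v-\bar\omega_U\|_U^2\lesssim\sum_{j\ge j_0}2^j\|\epsilon(v)\|_{E^j}^2\le4\|\epsilon(v)\|_m^2.
$$

Together with (5.3), this yields

$$
\langle l,v\rangle=(m\nabla u,\nabla v-\rho)+(m\nabla u,\rho)\lesssim\langle(L+R)u,u\rangle^{1/2}\|\epsilon(v)\|_m.
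$$

*Lower bound for $\|l\|_*$.* Since $\|\nabla u\|_m^2=\langle l,u\rangle\le\|l\|_*\|\epsilon(u)\|_m$, we have $\|\nabla u\|_m\le\|l\|_*$.

Given $\delta$, put $\psi_j=\sum_{U\in\mathcal G_j}\delta_{j,U}\nabla\varphi_U$. By Lemma 4.1(ii) and (G), $\nabla\psi_j=\rho_j$ on $E^j$ and $\|\nabla\psi_j\|\lesssim\|\rho_j\|$. The function $\psi_j$ is smooth, and it is affine on each element of $E^j$. By (4.2) and (4.3), the field $\tau_j=\nabla I_h\psi_j-\rho_j$ vanishes on $E^j$ and satisfies $\|\tau_j\|\lesssim\|\rho_j\|$.

Where both $\tau_i$ and $\tau_j$ are nonzero, $m\le2^{\min(i,j)}$. For $w=\sum_jI_h\psi_j$ we therefore obtain

$$
\|\nabla w-\rho\|_m^2\le\sum_{i,j}2^{-|i-j|/2}\big(2^{i/2}\|\tau_i\|\big)\big(2^{j/2}\|\tau_j\|\big)\lesssim|\delta|^2.
$$

Since $\rho$ is skew, also $\|\epsilon(w)\|_m\lesssim|\delta|$. Hence

$$
(m\nabla u,\rho)=\langle l,w\rangle-(m\nabla u,\nabla w-\rho)\lesssim\|l\|_*|\delta|.
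$$

By (5.3), this proves (5.2). ∎

## 6. Nearly incompressible materials

For the mixed problem (2.1) we propose the preconditioners

$$
\mathcal B=\begin{pmatrix}A+Y&&\\&X+C&\\&&I\end{pmatrix}^{-1},\qquad
\mathcal B_{\mathcal K}=\begin{pmatrix}\mathcal K&&\\&(X+C)^{-1}&\\&&I\end{pmatrix},
$$

where $Z$ is identified with its dual through the $L^2$ inner product. The condition number $\operatorname{cond}$ is the ratio of the largest to the smallest modulus in the spectrum. The next estimate is of a standard type, cf. [19].

**Lemma 6.1.** If $\beta^2X\le S\le\gamma^2X$ with $0<\beta\le1\le\gamma$, then $\mathcal A$ is an isomorphism and

$$
\operatorname{cond}(\mathcal B\mathcal A)\le\frac{\sqrt{1+4\gamma^2}+1}{\sqrt{1+4\beta^2}-1}.
$$

The same holds for the discrete operators.

*Proof.* The operator $\mathcal B\mathcal A$ is self-adjoint in the inner product defined by $\mathcal B^{-1}$. It splits into a part on $Z\times Z$, with eigenvalues $\pm1$, and a part on $Z^\perp\times Q$. Eliminating $u$ shows that a real $\xi\ne1$ is outside the spectrum of the second part if

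$$
S-(\xi^2-\xi)X-(\xi^2-1)C
$$

is invertible. Put $r(s)=\frac12(\sqrt{1+4s^2}-1)$, and note that $X$ is coercive.

If $-r(\beta)<\xi<1$, then $\xi^2-\xi<\beta^2$ and $\xi^2<1$, so the displayed operator is coercive. If $|\xi|>1+r(\gamma)$, then $\xi^2-\xi>\gamma^2$ and $\xi^2>1$, so its negative is coercive. Thus $r(\beta)\le|\xi|\le1+r(\gamma)$ on the spectrum. ∎

We can now state the main result.

**Theorem 6.2.** Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain. Let $\mu$ satisfy (S), and let $\lambda$ take values in $(0,\infty]$, with $\mu$, $1/\mu$ and $1/\lambda$ bounded and measurable.

(i) For the continuous problem, $\operatorname{cond}(\mathcal B\mathcal A)$ is bounded in terms of $\theta$ alone. If $\mu$ is constant, then

$$
\operatorname{cond}(\mathcal B\mathcal A)\le\frac{\sqrt{1+4d}+1}{\sqrt5-1}<3.73.
$$

(ii) For the discretizations (DP) and (TH) of §2.1, $\operatorname{cond}(\mathcal B\mathcal A)$ is bounded in terms of $\theta$, the shape regularity and the polynomial degrees.

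(iii) If $\mu$ also satisfies (G), then (ii) holds with $\mathcal B_{\mathcal K}$ in place of $\mathcal B$.

*Proof.* For (i) and (ii), combine Lemma 6.1 with Theorem 4.3, Corollary 3.2 and Theorem 4.5. For (iii), Theorem 5.1 gives $\mathcal B_{\mathcal K}\simeq\mathcal B$. The condition number is the product of the norms of $\mathcal A$ and $\mathcal A^{-1}$ in the norms induced by the preconditioner, so it changes by a bounded factor. ∎

**Remark 6.1.** The proof also covers the single saddle point formulation of [11], in which $A+Y$ replaces $A$ and the multiplier is dropped. The part on $Z$ is then the identity. The block $A+M$ of [11], with $M$ the mass operator, satisfies $A+Y\le A+M\le(1+1/\xi_1)(A+Y)$, where $\xi_1$ is the smallest positive eigenvalue of $A$ relative to $M$. It can replace $A+Y$ in $\mathcal B$ at the cost of the factor $1+1/\xi_1$.

**Remark 6.2.** Changing $\mu$ by a bounded factor changes $A$ and $S$ by at most that factor. It is therefore enough that $\mu$ be comparable to a coefficient satisfying the hypotheses, from which the preconditioner is then built.

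Finally, we count operations in exact arithmetic. We use a theorem of Kyng and Sachdeva [12]. Given the Laplacian of a connected graph with $O(N)$ edges and arbitrary positive weights, their randomized algorithm computes a Cholesky factorization with $O(N\log^3N)$ nonzeros in expected time $O(N\log^3N)$. With high probability, the factored matrix lies between $\frac12$ and $\frac32$ times the Laplacian.

**Corollary 6.3.** Assume (S) and (G). Discretize (2.1) as in §2.1 by $P_r$–$P_k^{\rm disc}$ elements with $r\ge k+d$. Let $\kappa=\max\mu/\min\mu$ and $0<\eta\le\frac12$. A randomized algorithm computes the discrete solution, with high probability, to relative error $\eta$ in the norm defined by $\mathcal B^{-1}$. Its expected number of operations is

$$
O\big(N\log^3N\,\log(2\kappa)\,\log(1/\eta)\big).
$$

The constant depends only on $\theta$, the shape regularity and $r$.

*Proof.* As in [5], we compare the scalar stiffness matrix with a graph Laplacian. Join every two nodes of each element $T$ by an edge of weight $m_Th_T^{d-2}$. On each element both matrices have the constants as kernel, so scaling shows that they are spectrally equivalent. Hence $n$ steps of a damped Richardson iteration, started from zero and preconditioned by the factorization of [12], define a symmetric linear operator $\widetilde L^+$ with

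$$
\|\nabla(\widetilde L^+l-L^+l)\|_m\le(1-c)^n\|\nabla L^+l\|_m,\qquad c\simeq1.
$$

By the Cauchy–Schwarz inequality, $R\le\sum_{j>j_0}2^{-j}(\max m)L\le\kappa L$. Choose $n=O(\log(2\kappa))$ so that $(1-c)^n\sqrt{1+\kappa}\le\frac12$. The relative error of $\widetilde L^+l$ in the seminorm of $L+R$ is then at most $\frac12$. Replacing $L^+$ by $\widetilde L^+$ in (5.1) thus gives a symmetric operator between $\frac14\mathcal K$ and $\frac94\mathcal K$.

As in Lemma 4.6, the distinct grains form a forest with at most $N$ nodes. Collect the weights $2^{-j}$ of a grain that occurs on several levels. Then $R$ is applied in $O(N)$ operations by one upward and one downward sweep. The operators $\mathcal A$, $P$, $P'$ and $(X+C)^{-1}$ also cost $O(N)$.

By Theorem 6.2(iii), the preconditioned minimal residual method needs $O(\log(1/\eta))$ iterations. The residual norm it minimizes is uniformly equivalent to the stated error norm. ∎

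## 7. Conclusions

We have extended the parameter robust preconditioner of [11] from constant Lamé coefficients to coefficients of arbitrary contrast whose soft sets satisfy (S). The bound depends on the body and the materials only through the constant in that condition. The analysis rests on an exact reduction to two-phase materials, which needs no geometric assumption.

Enclosed soft regions require a correction of the pressure block, and stiff grains require a correction for their rotations. Under (S) and (G), these corrections leave only scalar diffusion problems to be solved, which gives a solver of nearly linear complexity for $P_r$–$P_k^{\rm disc}$ elements with $r\ge k+d$. We have not studied rounding errors, and we have no uniform bounds for touching inclusions or thin enclosed layers.
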